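# Order-Optimal Continuous-Time Decentralized Tracking With Additive Noises Over Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decentralized tracking of a Brownian parameter over a connected undirected graph of bounded degree, where each node measures the relative states of its neighbors in additive white noise. All causal algorithms are allowed. The nodes know the graph and share a clock, and neither bandwidth nor peak amplitude is limited. An algorithm is scored by the larger of the network mean square error of the states and the mean square error of the worst node's estimate. For a scalar parameter that is observed, accurately enough, by at most half of the $N$ nodes, the best score is $\sigma\sqrt{qW}$, up to factors depending only on the maximum degree. Here $\sigma$ is the noise intensity, $q$ is the diffusion rate of the parameter, and $W=N^{-1}\sum_{r\ge0}M(r)$, where $M(r)$ additional sensors would be needed to bring every node within $r$ hops of a sensor. The lower bound turns two runs of an arbitrary algorithm into an Ising model and uses an inequality for percolation clusters proved here. The upper bound is attained by first-order filters and rounding. With one accurate sensor, the best network mean square error has order $\sqrt{\log N}$ on rings and is bounded on square grids, while linear algorithms have errors of order at least $\sqrt N$ and $\sqrt{\log N}$, respectively. A vector parameter with a fixed number of Markovian switching sensors is also treated.

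**Index Terms.** Decentralized online estimation, tracking, additive noise, fundamental limit, covering number, percolation.

## I. Introduction

In decentralized parameter estimation, most nodes may learn about the parameter only through their neighbors. Every link adds noise, so it is natural to ask how much accuracy a large network must lose, and which feature of the graph determines the loss.

For a constant parameter, the convergence of consensus+innovations algorithms with noisy links has been studied in, e.g., [1]–[3]. Fu, Chen and Li [1] considered a continuous-time model with random measurement matrices and relative states measured in additive Brownian noise. They proved mean square convergence for decaying gains under a persistence of excitation condition. They left open the design of algorithms and error bounds for a time-varying signal. In that case the link noises cannot be averaged out over an unlimited time, and a positive error remains.

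For linear methods, the accumulation of noise is well understood in related problems. Barooah and Hespanha [4] related estimation from relative measurements to effective resistance, and Bamieh et al. [5] found similar limitations for linear local feedback. In both settings the error grows with the size of one- and two-dimensional networks. However, a node can also use its state to signal, and nonlinear strategies can then be much better than linear ones [6], [7].

Less is known about lower bounds for nonlinear algorithms. The closest work is that of Polyanskiy and Wu [8]. For a one-way chain of $N$ Gaussian relays with mean energy $E$ each, they showed that the end-to-end dependence is $\mathcal O(E/\log N)$ in total variation, and that the order in $N$ is sharp. Xu and Raginsky [9] allowed interaction over discrete channels and bounded the computation time by reducing the network to a chain. Percolation bounds on information are known for acyclic networks [10] and for synchronization from edge observations [11]. The decay of the estimation error over Gaussian networks at high signal-to-noise ratio is studied in [12]. These works do not determine how the best tracking error depends on a general graph with cycles and feedback.

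We determine this dependence up to constant factors, for connected undirected graphs of bounded degree and without bandwidth constraints. The main contributions are the following.

- We score an algorithm by the larger of its network error and its worst-node estimation error. For a scalar parameter and sufficiently accurate sensors at no more than half of the nodes, the optimal score has order $\sigma\sqrt{qW}$ (Theorem 3). This holds for every graph and every placement of the sensors, with no logarithmic gap. The lower bound covers nonlinear, time-varying, randomized and interactive algorithms with unlimited memory.

- Suppose that there is one accurate sensor and that all balls of radius $r$ have size comparable to $V(r)$. Then the network error alone has optimal order $\sigma(q\sum_r1/V(r))^{1/2}$, while linear algorithms cannot beat the order $\sigma(q\sum_r r/V(r))^{1/2}$ (Theorem 4). Thus square grids of any size can track with bounded error, but no choice of gains in the algorithm of [1] achieves this.

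- The main tool is an inequality for inhomogeneous bond percolation on any finite connected graph. The expected sum of the covering numbers of the open cluster is at most $48$ times the total intensity of the edges (Lemma 2). It shows that the costs of crossing different length scales add up.

Section II gives the model. Section III proves the lower bounds, and Section IV gives the algorithm and the optimal errors. Sections V and VI contain examples and conclusions. The lemmas and the corollary are proved in Appendix A.

Symbols and notations: $\|\cdot\|$: Euclidean norm; $|X|$: cardinality of a set $X$; $[x]=\lfloor x+1/2\rfloor$: nearest integer; $\mathbf 1\{\cdot\}$: indicator; $\log$: natural logarithm; $c,C$: positive constants that may change between occurrences and are absolute unless stated otherwise; $a\asymp b$: $cb\le a\le Cb$; $\varphi(a)=a+\sqrt{2a}$.

## II. Problem Formulations

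Let $\mathcal G$ be a connected undirected graph with node set $\mathcal V$, $|\mathcal V|=N\ge2$, and degrees at most $\Delta$. Denote the neighbors of $i$ by $\mathcal N_i$, the hop distance by $d$, the diameter by $D$, and the closed balls by $\mathcal B(i,r)$. Put $V(r)=\max_i|\mathcal B(i,r)|$.

The parameter and the measurement of node $i$ are
$$
\theta(t)=\sqrt q\,w_0(t)\in\mathbb R^n,\qquad dz_i(t)=H_i(t)\theta(t)\,dt. \tag{1}
$$
Node $i$ has a state $\theta_i(t)\in\mathbb R^n$ and receives
$$
dy_{ji}(t)=(\theta_j(t)-\theta_i(t))\,dt+\sigma\,dw_{ji}(t),\qquad j\in\mathcal N_i. \tag{2}
$$
Here $q,\sigma>0$, and $w_0$ and the $w_{ji}$ are independent standard $n$-dimensional Brownian motions. The random matrices $H_i(t)$ are measurable and locally bounded. The nodes may share a random variable $U$. The collection $\Xi=(U,H_1,\dots,H_N)$ is independent of the Brownian motions.

**Definition 1.** An *algorithm* specifies, for each $i$, the state $\theta_i(t)$ and an estimate $\hat\theta_i(t)$ as nonanticipative functionals of $U$, $H_i$, $z_i$ and $(y_{ji})_{j\in\mathcal N_i}$. We require that (2) has a strong solution. We also require that the states are a.s. locally square integrable, both for this solution and when each $y_{ji}$ is replaced by $\sigma w_{ji}$. An algorithm is *linear* if
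$$
\theta_i(t)=k_i^0(t)+\int_0^tk_i(t,r)\,dz_i(r)+\sum_{j\in\mathcal N_i}\int_0^tk_{ji}(t,r)\,dy_{ji}(r),
$$
with locally bounded measurable coefficients whose randomness comes only from $\Xi$.

For any locally bounded gains, the algorithm of [1],
$$
d\theta_i=\alpha(t)H_i^\top(dz_i-H_i\theta_i\,dt)+\beta(t)\sum_{j\in\mathcal N_i}a_{ij}\,dy_{ji},\qquad\hat\theta_i=\theta_i, \tag{3}
$$
is linear.

Let $e_i(t)=\mathbb E\|\theta_i(t)-\theta(t)\|^2$, $\hat e_i(t)=\mathbb E\|\hat\theta_i(t)-\theta(t)\|^2$ and $\bar e=N^{-1}\sum_ie_i$. The *network error* and the *worst-node error* are
$$
E_{\rm av}=\limsup_{T\to\infty}\frac1T\int_0^T\bar e(t)\,dt,\qquad
E_{\max}=\max_i\limsup_{T\to\infty}\frac1T\int_0^T\hat e_i(t)\,dt .
$$
Let $E^*$ be the infimum of $\max\{E_{\rm av},E_{\max}\}$ over all algorithms.

**Remark 1.** The quantity $\bar e$ is the mean square error of [1], divided by $N$. It charges a node for any signal that it adds to its state. The quantity $E_{\max}$ prevents an algorithm from abandoning a small part of the network. The link noise in [1] has rank one. For $n>1$ we use isotropic noise instead, since a general algorithm could exploit a noise-free direction.

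**Assumption 1.** There are a unit vector $u$ and a set $S\subset\mathcal V$ with $1\le|S|\le N/2$ such that $H_i(t)u=0$ for all $t$ and all $i\notin S$.

We call the nodes of $S$ *sensors*. The next assumption is needed only for upper bounds.

**Assumption 2.** The parameter is scalar, and each $i\in S$ can compute causally from $(H_i,z_i)$ a process $\tilde\theta_i$ with $\sup_t\mathbb E(\tilde\theta_i(t)-\theta(t))^2\le e_0$.

For example, $e_0=0$ if $H_i\equiv1$ on $S$.

**Definition 2.** For $X\subset\mathcal V$ and an integer $r\ge0$, let $M_X(r)$ be the least size of a set $Z\subset\mathcal V$ such that every node of $X$ is within distance $r$ of $S\cup Z$. Write $M=M_{\mathcal V}$ and
$$
\Gamma(X)=\sum_{r\ge0}M_X(r),\qquad W=\frac{\Gamma(\mathcal V)}N,\qquad
W_1=\sum_{r=0}^D\frac1{V(r)},\qquad W_2=\sum_{r=0}^D\frac{r+1}{V(r)} .
$$

Under Assumption 1, $M(0)=N-|S|\ge N/2$. Taking for $Z$ the smallest residue class of $d(\cdot,S)$ modulo $r+1$ gives $M(r)\le N/(r+1)$. Hence $1/2\le W\le1+\log N$.

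## III. Lower bounds for arbitrary algorithms

Given intensities $\lambda_e\in[0,\infty)$, let $P_\lambda$ be the law under which the edges $e$ of $\mathcal G$ are independently open with probabilities $1-\exp(-\lambda_e)$. Let $\mathcal C\supset S$ be the set of nodes joined to $S$ by open paths. The lower bounds are obtained in three steps.

(I) We show that an accurate algorithm produces a well-connected percolation model with small total intensity.

**Lemma 1.** Let Assumption 1 hold and $E_{\rm av}<\infty$. For all $s\ge0$ and $\tau>0$, there are random intensities $\lambda$ such that
$$
\mathbb E\sum_e\lambda_e\le\Delta N\varphi(a(s)),\qquad
a(s)=\frac1{\sigma^2}\Big(4\int_s^{s+\tau}\bar e(r)\,dr+2q\tau^2\Big), \tag{4}
$$
$$
\mathbb E\,P_\lambda(v\in\mathcal C)\ge\frac34-\frac{100\,\hat e_v(s+\tau)}{q\tau},\qquad v\in\mathcal V. \tag{5}
$$

The proof exchanges the data of individual nodes between two runs. It combines the cut-and-paste idea of communication complexity [13] with the random-cluster bound for spin glasses [14].

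(II) We bound the geometry of the open cluster by the total intensity. Distances in $\Gamma(\mathcal C)$ are those of $\mathcal G$.

**Lemma 2.** For every finite connected graph, every nonempty $S$ and all deterministic intensities $\lambda$,
$$
E_\lambda\,\Gamma(\mathcal C)\le48\sum_e\lambda_e ,
$$
where $E_\lambda$ is the expectation under $P_\lambda$.

(III) We combine the two lemmas with packing bounds.

**Theorem 1.** Under Assumption 1, every algorithm with finite errors satisfies
$$
E_{\max}(E_{\rm av}+E_{\max})\ge c\,\Delta^{-2}q\sigma^2W. \tag{6}
$$
If $|S|=1$, every algorithm also satisfies
$$
E_{\rm av}^2\ge c\,\Delta^{-2}q\sigma^2W_1. \tag{7}
$$

*Proof.* For each $r$, take a maximal set $X_r$ of nodes whose distances from each other and from $S$ exceed $2r$. Maximality gives $|X_r|\ge M(2r)$. Since $M$ is nonincreasing, $\sum_r|X_r|\ge NW/2$.

A ball of radius $r$ contains at most one node of $X_r$, and none if its center is in $S$. Thus $M_{\mathcal C}(r)\ge|X_r\cap\mathcal C|$. Lemmas 1 and 2 give
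$$
\sum_r\sum_{v\in X_r}\Big(\frac34-\frac{100\,\hat e_v(s+\tau)}{q\tau}\Big)\le48\Delta N\varphi(a(s)).
$$
Take $q\tau>400E_{\max}$, average over $s\in[0,T]$, and let $T\to\infty$. As $\varphi$ is increasing and concave,
$$
\frac W4\le48\Delta\,\varphi(\bar a),\qquad \bar a=\frac{4\tau E_{\rm av}+2q\tau^2}{\sigma^2}. \tag{8}
$$
If $\varphi(\bar a)\ge x$, then $\bar a\ge\min\{x/2,x^2/8\}$. Since $W\ge1/2$, we obtain $\bar a\ge cW/\Delta^2$. Letting $q\tau\downarrow400E_{\max}$ proves (6).

For (7), we may assume $E_{\rm av}<\infty$ and $\hat\theta_i=\theta_i$. If $|S|=1$, then $M_X(r)\ge|X|/V(r)-1$. Hence $\Gamma(X)\ge W_1|X|-N$ and $\Gamma(X)\ge|X|-N/2$, and so
$$
9\,\Gamma(X)\ge(W_1+8)|X|-5N .
$$
Take $q\tau>800E_{\rm av}$. The sum over $v$ of the right side of (5) then has long-run average at least $5N/8$. Therefore (8) holds with $5W_1/72$ in place of $W/4$. Since $W_1\ge1$, (7) follows in the same way. ∎

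**Remark 2.** The argument also applies to a constant scalar parameter, as in [1], drawn from $N(0,p)$. In the proof of Lemma 1, take $s=0$, $\tau=T$ and two independent values of $\theta$. Then $2q\tau^2$ becomes $4pT$ in (4), and $q\tau$ becomes $p$ in (5). Any algorithm with $\max_v\hat e_v(T)\le p/400$ therefore has $\int_0^T(\bar e+p)\,dt\ge c\sigma^2W/\Delta^2$.

## IV. Optimal tracking errors

A link that is given energy of order $A$ can relay an integer with error variance of order $\exp(-A)$. We first distribute the energy over the graph.

**Lemma 3.** There are numbers $A_v\ge1$, $v\notin S$, and a spanning forest of $\mathcal G$ with set of roots $S$ such that
$$
\sum_{v\notin S}A_v\le48NW,\qquad \sum_{i\in\pi(v)}\exp(-A_i)\le2\quad\text{for all }v\notin S. \tag{9}
$$
Here $\pi(v)$ is the forest path from $v$ to its root, with the root removed.

Let $p(v)$ be the parent of $v$. Given $\varepsilon>0$, put
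$$
\tau=\varepsilon/q,\qquad g_v=4\sqrt{A_v},\qquad\gamma_v=1/(128A_v).
$$
Divide the second half of each period $I_k=[k\tau,(k+1)\tau)$ into equal slots, one for each $v\notin S$, with parents before children. Let $\psi_v$ be a $\tau$-periodic step function supported in the slots of $v$, with $\int_{I_k}\psi_v=0$ and $\int_{I_k}\psi_v^2=1$.

> **Algorithm 1: Decentralized tracking with rounding**
>
> Initialize $m_i(-1)=0$ and $x_v(-1)=0$. In period $k=0,1,\dots$:
>
> 1. Each sensor $i$ sets $m_i(k)=[\tilde\theta_i(k\tau)/\sqrt\varepsilon]$.
> 2. Throughout $I_k$, each node $i$ uses
> $$\hat\theta_i(t)=\sqrt\varepsilon\,m_i(k-1),\qquad\theta_i(t)=\hat\theta_i(t)+\sigma\big(m_i(k)-m_i(k-1)\big)\sum_{v:\,p(v)=i}g_v\psi_v(t).$$
> 3. Each $v\notin S$ forms $dY_v=dy_{p(v)v}+\theta_v\,dt$. At the end of its slot, it computes
> $$b_v(k)=\frac2{\tau\sqrt\varepsilon}\int_{k\tau}^{k\tau+\tau/2}dY_v,\qquad c_v(k)=\Big[\frac1{\sigma g_v}\int_{I_k}\psi_v\,dY_v\Big],$$
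> $$x_v(k)=(1-\gamma_v)x_v(k-1)+\gamma_vb_v(k)+c_v(k),\qquad m_v(k)=[x_v(k)].$$

A node knows $m_i(k)$ before the slots of its children begin. The algorithm is therefore causal, and its solution is constructed slot by slot. The term $c_v$ copies the increment of the parent. The slow consensus term $\gamma_v(b_v-x_v)$ removes old decoding errors.

**Lemma 4.** If $\varepsilon\ge\sigma\sqrt q$, then for each $k$ the variables $m_v(k)-m_{p(v)}(k)$, $v\notin S$, are independent, with mean zero and variances at most $C\exp(-A_v)$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\varepsilon\ge\max\{e_0,\sigma\sqrt q\}$. Then Algorithm 1 satisfies
$$
\sup_{i,t}\hat e_i(t)\le C\varepsilon,\qquad E_{\rm av}\le C\Big(\varepsilon+\frac{q\sigma^2W}\varepsilon\Big).
$$

*Proof.* Let $o$ be the root of the tree containing $i$. By Lemma 4 and (9), $\mathbb E(m_i(k)-m_o(k))^2\le C$. Also,
$$
\mathbb E(\sqrt\varepsilon\,m_o(k)-\theta(k\tau))^2\le2e_0+\varepsilon/2 .
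$$
Hence $\mathbb E(\sqrt\varepsilon\,m_i(k)-\theta(k\tau))^2\le C\varepsilon$ for all $i$ and $k\ge0$. The parameter starts at zero and its increment over a period has variance $\varepsilon$. It follows that $\hat e_i(t)\le C\varepsilon$ and $\mathbb E(m_i(k)-m_i(k-1))^2\le C$.

The slots are disjoint, so
$$
\frac1\tau\int_{I_k}e_i(t)\,dt\le C\varepsilon+\frac{Cq\sigma^2}\varepsilon\sum_{v:\,p(v)=i}A_v. \tag{10}
$$
Averaging over $i$ and using (9) completes the proof. ∎

We can now state the main result.

**Theorem 3.** Let Assumptions 1 and 2 hold with $e_0\le\sigma\sqrt{qW}$. Then
$$
\frac c\Delta\,\sigma\sqrt{qW}\ \le\ E^*\ \le\ C\,\sigma\sqrt{qW}.
$$

*Proof.* The lower bound follows from (6). For the upper bound, take $\varepsilon=\sigma\sqrt{2qW}$ in Theorem 2, which is allowed because $W\ge1/2$. ∎

Next we consider the network error alone and compare with linear algorithms. The following is a form of the Dirichlet principle behind the resistance bounds in [4], adapted to the present model.

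**Lemma 5.** Let $n=1$ and let Assumption 1 hold with $S=\{o\}$. Let $\phi\in\mathbb R^{\mathcal V}$ satisfy $\phi_o=1$ and $\phi_v=0$. For every linear algorithm with $E_{\rm av}<\infty$, and all $s\ge0$ and $\tau>0$,
$$
q\tau\le e_v(s+\tau)\Big(1+\frac1{\sigma^2}\sum_i\sum_{j\in\mathcal N_i}(\phi_i-\phi_j)^2\Big(2\int_s^{s+\tau}e_j(r)\,dr+q\tau^2\Big)\Big). \tag{11}
$$

**Theorem 4.** Let Assumptions 1 and 2 hold with $S=\{o\}$ and $e_0\le\sigma\sqrt q$. Suppose that $|\mathcal B(i,r)|\ge V(r)/K_0$ for all $i$ and $r$. With constants depending only on $\Delta$ and $K_0$, the following statements hold.

(i) The infimum of $E_{\rm av}$ over all algorithms is of order $\sigma\sqrt{qW_1}$.

(ii) If $D\ge8$, every linear algorithm has $E_{\rm av}\ge c\sigma\sqrt{qW_2}$.

(iii) If $\mathcal G$ is vertex-transitive, an algorithm with shared randomness keeps the long-run average of every $e_i$ below $C\sigma\sqrt{qW_1}$.

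*Proof.* (i) The lower bound is (7). A maximal set of nodes at mutual distances greater than $r$ covers $\mathcal V$ at radius $r$, and the balls of radius $\lfloor r/2\rfloor$ around its members are disjoint. Thus $M(r)\le K_0N/V(\lfloor r/2\rfloor)$, and $M(r)=0$ for $r\ge D$. Hence $W\le2K_0W_1$. Apply Theorem 2 with $\varepsilon=\sigma\sqrt{2qW}$.

(ii) Assume $E_{\rm av}<\infty$. Put $R=\lfloor D/4\rfloor$ and $X=\{v:d(v,o)\ge R\}$. Some node is at distance at least $2R$ from $o$, so $X$ contains a ball of radius $R$. The complement of $X$ lies in $\mathcal B(o,R)$. Therefore $|X|\ge N/K_1$, where $K_1=K_0+1$.

Let $L=\sum_k4^k/V(2^{k+1})$, summed over $k\ge0$ with $2^{k+1}\le R$. Dyadic grouping gives $W_2\le CL$, because $V$ is nondecreasing, $D<4(R+1)$ and $V(2)\le1+\Delta^2$. Let $\chi$ be continuous with $\chi(0)=0$, with slope $2^k/(LV(2^{k+1}))$ on $[2^k,2^{k+1}]$ for these $k$, and with slope zero elsewhere. Then $\chi=1$ on $[R,\infty)$.

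For $v\in X$, set $\phi^v_i=\chi(d(v,i))$. For every edge $\{i,j\}$,
$$
\sum_{v\in X}(\phi_i^v-\phi_j^v)^2\le\sum_kV(2^{k+1})\frac{4^k}{L^2V(2^{k+1})^2}=\frac1L .
$$
Take square roots in (11), average over $v\in X$ and $s\in[0,T]$, and apply the Cauchy–Schwarz inequality. Letting $T\to\infty$ gives
$$
q\tau\le K_1E_{\rm av}\Big(1+\frac{K_1\Delta}{\sigma^2L}(2\tau E_{\rm av}+q\tau^2)\Big).
$$
In particular $E_{\rm av}>0$. The choice $q\tau=2K_1E_{\rm av}$ yields $E_{\rm av}^2\ge cq\sigma^2L$.

(iii) Put $A_o=1$. By (9), any two nodes are joined by a walk on which the weights $\exp(-A_i)$ sum to at most $5$. Let $U$ be a uniformly random automorphism of $\mathcal G$. Run Algorithm 1 with the numbers $A_{U(v)}$ and a shortest-path tree to $o$ for the weights $\exp(-A_{U(v)})$. Conditionally on $U$, the proof of (10) is unchanged, with $5$ in place of $2$. Transitivity gives $\mathbb EA_{U(v)}\le CW$ for every $v$, and a node has at most $\Delta$ possible children. Take $\varepsilon=\sigma\sqrt{2qW}$. ∎

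Finally, we treat a vector parameter with Markovian switching measurement matrices of the form used in [1]. No node needs to observe the whole parameter.

**Corollary 1.** Suppose that $m\le N/2$ nodes have $H_i(t)=p_i(t)H_i$, where the $p_i$ are irreducible Markov chains on $\{0,1\}$ and $\sum_iH_i^\top H_i$ is positive definite. Suppose that the other nodes have no measurements. Let $W_0$ be the value of $W$ when $S$ is any single node. Then $E^*\asymp\sqrt{W_0}$. The constants depend on $q$, $\sigma$, $\Delta$ and the $m$ matrices and chains, but not otherwise on the graph or on the positions of the sensors.

## V. Examples

Consider a scalar parameter and one exact sensor. Rings and rectangular grids satisfy the ball condition of Theorem 4 with an absolute constant. For an $\ell\times b$ grid with $\ell\ge b$, we have $V(r)\asymp r\min\{r,b\}$ for $1\le r\le D$. Table I lists the resulting orders of $E_{\rm av}/(\sigma\sqrt q)$.

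**Table I. Orders of the network error.**

| Graph | Optimum over all algorithms | Lower bound for linear algorithms |
|---|---|---|
| Path or ring | $\sqrt{\log N}$ | $\sqrt N$ |
| $\ell\times b$ grid, $\ell\ge b$ | $\sqrt{1+(\log\ell)/b}$ | $\sqrt{\log b+\ell/b}$ |
| Square grid | $1$ | $\sqrt{\log N}$ |

Thus a corridor of length $\ell$ can track with bounded error exactly when its width is at least of order $\log\ell$. The same width is known to be critical for percolation on elongated tori [15].

The size and the diameter do not determine the error. In an $\ell\times\ell$ grid, delete all horizontal edges outside the bottom row. The resulting comb still has diameter of order $\ell$. However, $M(r)\asymp N/r$ for $1\le r\le\ell/8$, so Theorem 3 gives $E^*\asymp\sigma\sqrt{q\log N}$.

Theorem 3 also covers many sensors. On a ring with an exact sensor at every $\ell$-th node, $\ell\ge2$, it gives $E^*\asymp\sigma\sqrt{q\log\ell}$.

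## VI. Conclusions

For a scalar Brownian parameter and accurate sensors, we determined the optimal score $E^*$ on every connected undirected graph of bounded degree, up to constant factors. It is governed by the sum of the covering numbers of the graph. With one sensor and balls of comparable sizes, the same order holds for the network error alone. Linear algorithms lose an unbounded factor on rings and square grids.

Several questions remain. We have not determined the optimal order of $E_{\rm av}$ alone, or of the largest state error, on arbitrary inhomogeneous graphs. The dependence on $\Delta$ has not been optimized. Algorithm 1 uses pulses whose duration shrinks as $N$ grows. Bandwidth limits or link delays leave the lower bounds valid but may increase the optimal error.

## Appendix A. Supplementary lemmas and proofs

We use two published results.

*Girsanov's theorem* [16, Theorem 7.7, in vector form]. Let $dy=b(t,y)\,dt+\sigma\,dw$ on a finite interval, with $b$ nonanticipative. Suppose that $\int\|b\|^2dt<\infty$ a.s., both along $y$ and along $\sigma w$. Then the law of $y$ is equivalent to that of $\sigma w$, with density $\exp\big(\sigma^{-2}\int b^\top dy-\frac12\sigma^{-2}\int\|b\|^2dt\big)$.

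*Harris' inequality* [17]. Under $P_\lambda$, an increasing function and a decreasing function of the set of open edges have nonpositive covariance.

### Proof of Lemma 1

*Step 1: two runs.* Put $t=s+\tau$. Let $\mathcal S$ be the $\sigma$-field generated by $\Xi$, by all Brownian motions on $[0,s]$, and by the whole path of the part of $w_0$ orthogonal to $u$. Consider two runs of the algorithm that share these data and whose other Brownian increments are independent. Mark the second run with primes and write $\delta X=X-X'$. Given $\mathcal S$, the runs are independent and identically distributed. By Assumption 1, $z_i=z_i'$ for $i\notin S$.

Let $\mathbb P$ be the joint law of the shared data, the two parameter paths and the received signals up to time $t$. Let $\mathbb Q$ give the same law to the shared data and the parameter paths. Under $\mathbb Q$, let the increments after $s$ of all $y_{ji}/\sigma$ and $y_{ji}'/\sigma$ be standard Brownian motions, independent of each other and of the rest.

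By Definition 1 and Girsanov's theorem on $[0,s]$, the states are square integrable under $\mathbb Q$ as well. The same theorem on $[s,t]$, applied conditionally, shows that $\mathbb P$ and $\mathbb Q$ are equivalent, with
$$
\mathcal L:=\frac{d\mathbb P}{d\mathbb Q}=\exp\sum_i\sum_{j\in\mathcal N_i}(l_{ji}+l'_{ji}),\qquad
l_{ji}=\frac1{\sigma^2}\int_s^t(\theta_j-\theta_i)^\top dy_{ji}-\frac1{2\sigma^2}\int_s^t\|\theta_j-\theta_i\|^2dr .
$$

*Step 2: exchanges.* Let $\Sigma$ be the set of $\kappa\in\{-1,1\}^{\mathcal V}$ that equal $1$ on $S$. Let $T_\kappa$ exchange the received signals of the two runs at each node $i$ with $\kappa_i=-1$. This map preserves $\mathbb Q$. It exchanges $(\theta_i,\hat\theta_i)$ and $(\theta'_i,\hat\theta'_i)$ at those nodes and changes nothing at the others.

The only part of $l_{ji}$ that involves the data of both nodes is $\sigma^{-2}\int\theta_j^\top(dy_{ji}+\theta_i\,dr)$. For an edge $e=\{i,j\}$, put $J_e=J_{ji}+J_{ij}$, where
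$$
J_{ji}=\frac1{\sigma^2}\int_s^t\delta\theta_j^\top\big(d\,\delta y_{ji}+\delta\theta_i\,dr\big).
$$
Then, almost surely,
$$
\mathcal L\circ T_\kappa=\mathcal L\,G(\kappa),\qquad G(\kappa)=\exp\Big(-\sum_{e=\{i,j\}}J_e\mathbf 1\{\kappa_i\ne\kappa_j\}\Big),\qquad J_e\circ T_\kappa=\kappa_i\kappa_jJ_e. \tag{A.1}
$$
Define $\lambda_e=|J_e|$ and $\Pi_v=P_\lambda(v\in\mathcal C)$. Both are invariant under every $T_\kappa$.

*Step 3: the total intensity.* Under $\mathbb P$, equation (2) gives
$$
J_{ji}=\sigma^{-2}\int_s^t\|\delta\theta_j\|^2dr+\sigma^{-1}\int_s^t\delta\theta_j^\top d\,\delta w_{ji}.
$$
By Itô's isometry, $\mathbb E|J_{ji}|\le\varphi(a_j)$, where $a_j=\sigma^{-2}\mathbb E\int_s^t\|\delta\theta_j\|^2dr$. Conditional independence gives
$$
\mathbb E\|\delta\theta_j(r)\|^2\le2\,\mathbb E\big\|\theta_j(r)-\mathbb E(\theta(r)\mid\mathcal S)\big\|^2\le4e_j(r)+4q(r-s).
$$
Hence $N^{-1}\sum_ja_j\le a(s)$, and (4) follows from the concavity of $\varphi$.

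*Step 4: the random-cluster bound.* Fix $J$. Up to a factor independent of $\kappa$, the contribution of $e=\{i,j\}$ to $G(\kappa)$ is
$$
\exp(-\lambda_e)+(1-\exp(-\lambda_e))\mathbf 1\{J_e\kappa_i\kappa_j\ge0\}.
$$
Thus $G(\kappa)$ is proportional to $P_\lambda(\kappa\in\Sigma_\omega)$, where $\Sigma_\omega$ is the set of $\kappa\in\Sigma$ with $J_e\kappa_i\kappa_j\ge0$ on all open edges. If $v\notin\mathcal C$, reversing the signs on the open component of $v$ preserves $\Sigma_\omega$, so $\sum_{\kappa\in\Sigma_\omega}\kappa_v=0$. The number $|\Sigma_\omega|$ is decreasing and the event $\{v\in\mathcal C\}$ is increasing. By Harris' inequality,
$$
\frac{\big|\sum_\kappa\kappa_vG(\kappa)\big|}{\sum_\kappa G(\kappa)}\le\frac{E_\lambda\big(|\Sigma_\omega|\mathbf 1\{v\in\mathcal C\}\big)}{E_\lambda|\Sigma_\omega|}\le\Pi_v. \tag{A.2}
$$

*Step 5: accuracy forces connection.* For $v\in S$, (5) is trivial. For $v\notin S$, let
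$$
f=\operatorname{sgn}(u^\top\delta\theta(t))\operatorname{sgn}(u^\top\delta\hat\theta_v(t)).
$$
Then $|f|\le1$ and $f\circ T_\kappa=\kappa_vf$. Using the invariance of $\mathbb Q$ twice, together with (A.1) and (A.2), we get
$$
\mathbb Ef=\frac1{|\Sigma|}\mathbb E_{\mathbb Q}\Big(f\mathcal L\sum_\kappa\kappa_vG(\kappa)\Big)
\le\frac1{|\Sigma|}\mathbb E_{\mathbb Q}\Big(\Pi_v\mathcal L\sum_\kappa G(\kappa)\Big)=\mathbb E\,\Pi_v .
$$

Put $b=\sqrt{q\tau}/5$. We have $f=1$ unless $|u^\top\delta\theta(t)|\le b$ or $\|\delta(\hat\theta_v-\theta)(t)\|\ge b$. Since $u^\top\delta\theta(t)\sim N(0,2q\tau)$, the first event has probability at most $1/(5\sqrt\pi)<1/8$. By conditional independence and Markov's inequality, the second has probability at most $2\hat e_v(t)/b^2$. Hence $\mathbb Ef\ge3/4-100\hat e_v(t)/(q\tau)$, which proves (5). ∎

The proof of Lemma 2 needs the following inequality.

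**Lemma A.1.** Let $Z$ be a random variable with finitely many values in $(0,1]$. Suppose that $Z=1$ on an event $A$ of probability $\alpha>0$. Then
$$
-\log\mathbb EZ\le-\tfrac12\log\alpha-\tfrac12\mathbb E\log Z-\tfrac13(1-\alpha).
$$

*Proof.* Let $Q$ have density $h=\frac12+\frac1{2\alpha}\mathbf 1_A$. By Jensen's inequality,
$$
-\log\mathbb EZ=-\log\mathbb E_Q(Z/h)\le-\mathbb E_Q\log Z+\mathbb E_Q\log h .
$$
The first term on the right equals $-\frac12\mathbb E\log Z$. The second equals
$$
\frac{1+\alpha}2\log\frac{1+\alpha}2-\frac{1+\alpha}2\log\alpha-\frac{1-\alpha}2\log2 .
$$
By convexity of $x\log x$, the first term in this display is at most $\frac\alpha2\log\alpha$. Finally, $\frac12\log2>\frac13$. ∎

### Proof of Lemma 2

Put $\Lambda=\sum_e\lambda_e$. Let $F_k$ be the set of nodes whose shortest open path to $S$ has length $k$, and let $\mathcal F_k=\sigma(F_0,\dots,F_k)$. Let $\mathcal G_k$ be the graph left after deleting $F_0,\dots,F_{k-1}$. Given $\mathcal F_k$, the edges of $\mathcal G_k$ are independent with their original laws. The set $F_{k+l}$ consists of the nodes at open distance $l$ from $F_k$ in $\mathcal G_k$.

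Throughout, $\rho$ ranges over $\{1,2,4,\dots\}$. Define
$$
\Phi_\rho(k)=-\log P_\lambda(F_{k+\rho}=\emptyset\mid\mathcal F_k),\qquad\Psi_\rho=\sum_{k\ge0}E_\lambda\Phi_\rho(k).
$$
These quantities are finite and nonnegative, and $\Phi_\rho(k)=0$ for $k\ge N$. The number $\Phi_1(k)$ is the total intensity of the edges from $F_k$ to nodes outside $F_0\cup\dots\cup F_k$. Each edge is counted for at most one $k$, so $\Psi_1\le\Lambda$.

*Step 1: each doubling of the scale has a cost.* Join two nodes of $F_k$ when their distance in $\mathcal G$ is at most $4\rho$. Call the resulting components *$\rho$-blocks*. For a block $K$ and $l\le2\rho$, let $K_l$ be the set of nodes at open distance $l$ from $K$ in $\mathcal G_k$.

The $2\rho$-neighborhoods of different blocks are disjoint. Therefore $F_{k+l}$ is the disjoint union of the sets $K_l$, and $K_l$ is the part of $F_{k+l}$ in the neighborhood of $K$. Given $\mathcal F_k$, the sequences $(K_l)_{l\le2\rho}$ of different blocks depend on disjoint sets of edges, so they are independent.

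Call $K$ *alive* if $K_\rho\ne\emptyset$, and let $Y_\rho(k)$ be the number of alive $\rho$-blocks of $F_k$. Put
$$
\alpha_K=P_\lambda(K_\rho=\emptyset\mid\mathcal F_k),\qquad Z_K=P_\lambda(K_{2\rho}=\emptyset\mid\mathcal F_{k+\rho}).
$$
Both are positive, and $Z_K=1$ when $K_\rho=\emptyset$. By independence,
$$
\Phi_\rho(k)=-\sum_K\log\alpha_K,\qquad\Phi_\rho(k+\rho)=-\sum_K\log Z_K,\qquad\Phi_{2\rho}(k)=-\sum_K\log E_\lambda(Z_K\mid\mathcal F_k).
$$
Apply Lemma A.1 to each block, conditionally on $\mathcal F_k$, and add. This gives
$$
\Phi_{2\rho}(k)\le\tfrac12\Phi_\rho(k)+\tfrac12E_\lambda(\Phi_\rho(k+\rho)\mid\mathcal F_k)-\tfrac13E_\lambda(Y_\rho(k)\mid\mathcal F_k).
$$
Taking expectations and summing over $k$, we get $\Psi_{2\rho}\le\Psi_\rho-\frac13\sum_kE_\lambda Y_\rho(k)$. Summing over $\rho$ yields
$$
\sum_\rho\sum_kE_\lambda Y_\rho(k)\le3\Lambda. \tag{A.3}
$$

*Step 2: the blocks are cheap to cover.* Fix the configuration. Take a minimum spanning tree of the finite metric space $(F_k,d)$. The $\rho$-blocks are the components formed by its edges of length at most $4\rho$. Let $\ell(K)$ be the length of the subtree that spans $K$.

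A tree edge of length $x$ lies within a $\rho$-block only if $\rho\ge x/4$, and $\sum_{\rho\ge x/4}x/\rho\le8$. Hence
$$
\sum_\rho\ \sum_{\rho\text{-blocks }K\text{ of }F_k}\frac{\ell(K)}\rho\le8|F_k|. \tag{A.4}
$$
A tour of length at most $2\ell(K)$ visits all of $K$. Choose its first node as a center, and choose a new center whenever the length traveled since the last one exceeds $2\rho$. This covers $K$ by at most $1+\ell(K)/\rho$ balls of radius $2\rho$.

*Step 3: the alive blocks cover the cluster.* Fix $\rho$ and a residue $a$ modulo $\rho$, and let $v\in F_h$. If $h<2\rho$, then $d(v,S)<2\rho$. Otherwise, choose $k\equiv a\pmod\rho$ with $h-2\rho<k\le h-\rho$, so that $k\ge1$. A shortest open path from $S$ to $v$ meets $F_k$ within distance $2\rho$ of $v$. It continues to $F_{k+\rho}$, so the block that it meets is alive. By Step 2,
$$
M_{\mathcal C}(4\rho)\le\sum_{k\ge1,\ k\equiv a}\Big(Y_\rho(k)+\sum_{\rho\text{-blocks }K\text{ of }F_k}\frac{\ell(K)}\rho\Big).
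$$
Sum over $a$ and $\rho$, and use (A.4). We obtain
$$
\sum_\rho\rho\,M_{\mathcal C}(4\rho)\le\sum_\rho\sum_kY_\rho(k)+8|\mathcal C\setminus S| .
$$
Since $M_{\mathcal C}$ is nonincreasing and $M_{\mathcal C}(0)=|\mathcal C\setminus S|$,
$$
\Gamma(\mathcal C)\le4M_{\mathcal C}(0)+\sum_\rho4\rho\,M_{\mathcal C}(4\rho)\le36|\mathcal C\setminus S|+4\sum_\rho\sum_kY_\rho(k).
$$
The number $|\mathcal C\setminus S|$ is at most the number of open edges, whose mean is at most $\Lambda$. By (A.3), $E_\lambda\Gamma(\mathcal C)\le36\Lambda+12\Lambda$. ∎

### Proof of Lemma 3

Call $X\subset\mathcal V\setminus S$ an *$r$-backbone* if each node of $X$ has a path to $S$ within $X\cup S$, and every node of $\mathcal G$ is within distance $r$ of $X\cup S$. Let $L(r)$ be the least size of an $r$-backbone. The function $L$ is nonincreasing and eventually zero. We claim that
$$
L(r)\le(2r+1)M(r). \tag{A.5}
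$$
Take $M(r)$ centers as in Definition 2 and attach them to $S$ one at a time. While some remain, the connectivity of $\mathcal G$ implies that one of them is within distance $2r+1$ of $S$ or of an attached center. A shortest path attaches it with at most $2r+1$ new nodes. This proves (A.5).

Let $r_k=2^{2^k}$ for $k\ge0$, and let $X_k$ be a smallest $r_k$-backbone. We add shortcuts to it, as in the construction of shallow-light trees [18]. Put $R=r_{k+1}$. In the subgraph induced on $X_k\cup S$, take a maximal set of nodes whose distances from each other and from $S$ exceed $2R$. The first $R$ nodes on their shortest paths to $S$ in this subgraph form disjoint subsets of $X_k$. So at most $|X_k|/R$ nodes are chosen.

Join each chosen node to $X_{k+1}\cup S$ by a shortest path in $\mathcal G$, which has length at most $R$. Let $X_k'$ consist of $X_k$ and the nodes of these paths outside $S$. Then $|X'_k|\le2L(r_k)$. Each node of $X_k$ reaches $X_{k+1}\cup S$ by a walk in $X_k'\cup S$ with at most $3R+1$ nodes.

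Define
$$
A_v=1+\sum_{k\ge0}2\log r_{k+1}\,\mathbf 1\{v\in X'_k\}.
$$
Every node reaches $X_0\cup S$ in at most two steps. It then passes through successive backbones until it first meets $S$. The weights $\exp(-A_i)$ on this walk sum to at most
$$
\exp(-1)\Big(2+\sum_{k\ge0}\frac{3r_{k+1}+1}{r_{k+1}^2}\Big)\le2 .
$$
A shortest-path forest to $S$ for these node weights satisfies the second bound in (9).

For $k\ge1$, (A.5) gives
$$
\sum_{r_{k-1}\le r<r_k}M(r)\ge L(r_k)\sum_{r_{k-1}\le r<r_k}\frac1{3r}\ge\frac{L(r_k)\log r_k}6 .
$$
Since $\log r_{k+1}=2\log r_k$ and $L(r_0)\le M(0)$,
$$
\sum_{v\notin S}A_v\le M(0)+8\sum_{k\ge0}L(r_k)\log r_k\le7M(0)+48\sum_{r\ge2}M(r)\le48NW .\qquad∎
$$

### Proof of Lemma 4

Fix $v$, write $p=p(v)$, and omit the index $v$ where possible. By (2), $dY_v=\theta_p\,dt+\sigma\,dw_{pv}$. There are no pulses in the first half of a period, and the pulses have zero mean and disjoint supports. Rounding commutes with integer shifts. Hence
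$$
b(k)=m_p(k-1)+\xi_k,\qquad c(k)=m_p(k)-m_p(k-1)+[\zeta_k].
$$
The $\xi_k$ and $\zeta_k$ are independent centered Gaussian variables determined by $w_{pv}$. Their variances are $2q\sigma^2/\varepsilon^2\le2$ and $1/(16A)$, respectively.

The difference $\eta_k=x(k)-m_p(k)$ satisfies
$$
\eta_k=(1-\gamma)\eta_{k-1}+\gamma\xi_k+[\zeta_k],\qquad\eta_{-1}=0,\qquad m_v(k)-m_p(k)=[\eta_k].
$$
Thus $\eta_k$ depends only on $w_{pv}$ and has a symmetric continuous law. This proves the independence and the zero mean.

For a centered Gaussian variable $X$ of variance at most $s^2$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\big(X^2\mathbf 1\{|X|\ge x\}\big)\le3s^2\exp\big(-x^2/(4s^2)\big). \tag{A.6}
$$
Also, $[x]^2\le4x^2\mathbf 1\{|x|\ge1/2\}$. It follows that $\mathbb E([\zeta_k]^2)\le\exp(-A)/A$.

Write $\eta_k=X+Z$, where $X$ collects the terms in $\xi$ and $Z$ those in $[\zeta]$. Then $X$ is Gaussian with variance at most $2\gamma=1/(64A)$, and
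$$
\mathbb EZ^2\le\frac{\exp(-A)}{\gamma A}=128\exp(-A).
$$
If $|X|<1/4$ and $|X+Z|\ge1/2$, then $|X+Z|\le2|Z|$. Therefore
$$
[X+Z]^2\le16Z^2+16X^2\mathbf 1\{|X|\ge1/4\}.
$$
By (A.6), $\mathbb E([\eta_k]^2)\le C\exp(-A)$. ∎

### Proof of Lemma 5

Put $t=s+\tau$ and first condition on $\Xi$. The closed loop is a linear Volterra equation with bounded kernels on $[0,t]$. It has a unique solution, and each state is a constant plus Wiener integrals. Shift the Brownian motions by a deterministic $h$, and put $\|h\|_H^2=\int_0^t\|\dot h\|^2dr$. By the Cauchy–Schwarz inequality, any variable $X$ of this form changes by at most $(\operatorname{Var}X)^{1/2}\|h\|_H$.

First shift only $\theta$, by $f(r)=\sqrt{q/\tau}\max\{r-s,0\}$. The corresponding shift of $w_0$ has norm $1$. Let $\bar\theta_j$ and $\bar y_{ji}$ be the resulting changes, which vanish before time $s$. Then $(\bar\theta_j-f)^2\le e_j$, so
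$$
\int_s^t\bar\theta_j^2\,dr\le2\int_s^te_j\,dr+q\tau^2. \tag{A.7}
$$

Next shift $\theta$ by $f$ and each $w_{ji}$ by $\sigma^{-1}(\phi_i-\phi_j)\int_0^\cdot\bar\theta_j\,dr$. The resulting changes are $\phi_i\bar\theta_i$ and $\phi_i\bar y_{ji}$. Indeed, they satisfy the linear rule of node $i$, since $\phi_o=1$ and $dz_i=0$ for $i\ne o$. They also satisfy (2), because
$$
(\phi_j\bar\theta_j-\phi_i\bar\theta_i)+(\phi_i-\phi_j)\bar\theta_j=\phi_i(\bar\theta_j-\bar\theta_i).
$$
As $\phi_v=0$, the error $\theta_v(t)-\theta(t)$ changes by $-\sqrt{q\tau}$. The squared norm of this second shift is
$$
1+\sigma^{-2}\sum_i\sum_{j\in\mathcal N_i}(\phi_i-\phi_j)^2\int_s^t\bar\theta_j^2\,dr .
$$
With (A.7), this proves (11) for the conditional errors. Take square roots and expectations over $\Xi$, and apply the Cauchy–Schwarz inequality to obtain (11). ∎

### Proof of Corollary 1

Replacing a set $S$ of at most $m$ nodes by another such set changes each $M(r)$ by at most $m$, and $M(r)=0$ for $r\ge N$. So $W$ changes by at most $m$. As $W\ge1/2$, all these values are comparable to $W_0$. The lower bound now follows from (6), with $S$ the set of all $m$ sensors and any $u$.

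For the upper bound, choose $n$ linearly independent rows of the matrices $H_i$ and normalize them to unit vectors $h_1,\dots,h_n$. Each $h_l^\top\theta$ is a scalar Brownian motion of rate $q$. The node that owns $h_l$ reads this process from the derivative of its measurement while its chain is in state $1$. Otherwise it holds the last value, initially zero. If $\mu$ is the transition rate from $0$ to $1$, the age of this value exceeds $x$ with probability at most $\exp(-\mu x)$. Hence Assumption 2 holds for $h_l^\top\theta$ with $e_0=q/\mu$.

For each $l$, run Algorithm 1 with that node as the only root and with $\varepsilon=\max\{e_0,\sigma\sqrt{2qW}\}$. Let $\theta_{i,l}$ be its scalar states. Set $\theta_i=\sum_l\theta_{i,l}h_l^*$, where $(h_l^*)$ is the dual basis, and combine the estimates in the same way. Then
$$
h_l^\top dy_{ji}=(\theta_{j,l}-\theta_{i,l})\,dt+\sigma\,d(h_l^\top w_{ji}),
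$$
so each scalar algorithm receives the signals that it requires. Theorem 2 and the triangle inequality give $E^*\le C\sqrt{W_0}$. ∎
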